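# The Optimal Rate of Reinforcement Fine-Tuning: Convergence, Lower Bound, and Non-Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) is widely used to train tool-using models on sums of verifiable rewards. Adams et al. (2026) bound its mean squared gradient by $O(T^{-1/2})$, with a constant that grows with the number $K$ of reward components. They assume that the update is an unbiased gradient of a smooth objective. We determine the best achievable rate up to logarithms. First, whenever the mean update has an objective, a variance-reduced form of GRPO converges at rate $O(T^{-2/3})$. The constants do not depend on $K$, the reward weights, the group size or the numerical stabilizer (**Theorem 1**). Second, no algorithm improves the exponent $2/3$, even if it knows the policy class and may submit arbitrary responses to the verifier (**Theorem 2**). It follows that the $\epsilon^{-3}$ sample complexity of variance-reduced policy gradient is optimal up to logarithms when trajectories are observed. Earlier lower bounds covered only black-box oracles. Third, the existence of an objective cannot be dropped. For every $K\ge2$ and every group size, the standard mean update can stay bounded away from zero on the whole parameter space (**Theorem 3**).

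## 1 Introduction

Reinforcement learning with verifiable rewards trains a model against programmatic checks of its output. In agentic tasks, checks of format, accuracy and tool use are usually added into one reward. GRPO (Shao et al., 2024) samples $G$ responses to a prompt, standardizes their rewards, and uses the results to weight a policy gradient step.

The main theorem of Adams et al. (2026) concerns this composite setting. It assumes that the update is unbiased for the gradient of a smooth objective $J$, with variance at most $(\sigma_{\rm base}^2+K\sigma_{\rm comp}^2)/G$. It concludes that the average of $\mathbb E\|\nabla J\|^2$ over $T$ steps is $O(T^{-1/2})$. The resulting iteration count for gradient norm $\epsilon$ scales as $K^2\epsilon^{-4}$.

This leaves three questions. **(Q1)** Can the exponent be improved and the dependence on $K$ removed, although normalization couples all responses in a group? **(Q2)** What is the best exponent for any algorithm? **(Q3)** Does the assumed objective exist when rewards are composite?

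Our contributions are:

- We prove an **$O(T^{-2/3})$ convergence theorem free of $K$** (Theorem 1). It rests on a deterministic inequality: the responses in a group have total influence at most 4 on the normalized advantages.
- We prove a **lower bound with the same exponent for all algorithms** (Theorem 2). It holds for a known softmax policy, a deterministic binary verifier and every KL coefficient.
- We prove a **non-convergence theorem** for jointly normalized composite rewards (Theorem 3). Two existing alternatives to joint normalization satisfy the hypothesis of Theorem 1 for every composite reward.

## 2 Related Work

**Convergence of GRPO.** Pang et al. (2025) obtain $T^{-1/2}$ rates with importance ratios and inner iterations, but omit the division by the standard deviation. Zhou et al. (2026) analyze the mean-centered update as a U-statistic and give a consistency result for the normalized one. Ge et al. (2026) use exact per-prompt gradients and variances for binary rewards. They obtain $T^{-1/2}$ in general and $T^{-1}$ when prompts have orthogonal features. We treat the sampled, normalized update at finite $G$.

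**Implicit Objectives and Reward Design.** Davis and Recht (2025) identified the objective of GRPO for binary rewards. Z. Liu et al. (2025) remove the standard deviation, and S.-Y. Liu et al. (2026) normalize each component separately. Patel et al. (2026) normalize threshold indicators and show that this restores an objective. They also discovered that the usual update has nonzero curl, by calculation for $G=2$ with three equally spaced rewards and numerically in other cases. Theorem 3 extends that calculation to all group sizes and weights, and deduces that approximate stationary points need not exist.

**Variance-Reduced Policy Gradient.** For the plain expected reward, $O(\epsilon^{-3})$ trajectories are known to suffice (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2026). Our recursion is that of STORM (Cutkosky and Orabona, 2019). We take random interpolation from Shen et al., mixture sampling from Paczolay et al., and leave-one-out baselines from Mnih and Rezende (2016). What is new in Theorem 1 is the uniform control of normalized advantages.

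**Lower Bounds.** Arjevani et al. (2023), building on Carmon et al. (2020), prove an $\epsilon^{-3}$ bound for stochastic gradient oracles. Paczolay et al. (2026) prove one for policy optimization in a model that hides states and actions and lets rewards depend on the parameter. They note that optimality of $\epsilon^{-3}$ is commonly believed, but that their bound does not apply to the classical interaction model. Theorem 2 does apply there. The $\epsilon^{-2}$ bound of Cesani et al. (2026) concerns a different goal, global optimality under gradient domination. Our construction belongs to the hidden-path tradition of Vavasis (1993) and Hubáček and Yogev (2017). Hollender and Zampetakis (2023) used periodic instances to handle unconstrained domains.

## 3 Theoretical Framework

### 3.1 Preliminaries and Notation

A prompt $x$ is drawn from a finite set, and a response $o$ from a finite set with probability $\pi_\theta(o\mid x)>0$, where $\theta\in\mathbb R^d$. A response is a complete transcript, including tool calls. Deterministic tool returns contribute no factor to its likelihood, so this covers bounded-length episodes of the tool-augmented MDP of Adams et al. Write

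$$s_\theta=\nabla\log\pi_\theta,\qquad \ell_\theta=\log(\pi_\theta/\pi_{\rm ref}),\qquad \mathrm{KL}(\theta)=\mathbb E_x\mathbb E_{\pi_\theta}\ell_\theta .$$

The composite reward is $R=\sum_{k=1}^Kw_kR_k$, with $R_k(x,o)\in[0,1]$ and $w_k>0$. We scale the weights to sum to one.

### 3.2 Group-Relative Updates

Fix $G\ge2$ and a stabilizer $\varepsilon_0\ge0$. For $r\in\mathbb R^G$ with mean $\bar r$, put

$$\mathsf N(r)_i=\frac{r_i-\bar r}{\mathrm{sd}(r)+\varepsilon_0},\qquad \mathrm{sd}(r)^2=\frac1G\sum_i(r_i-\bar r)^2,$$

with $0/0=0$. Given a group $o_1,\dots,o_G$, we regard $R$ and $R_k$ as vectors in $\mathbb R^G$.

**Definition 1 (Advantage Rules).** The advantage vector $A$ is one of the following:

- *joint* (standard GRPO): $\mathsf N(R)$;
- *centered* (Z. Liu et al.): $R-\bar R$;
- *decoupled* (S.-Y. Liu et al., without batch normalization): $\sum_kw_k\mathsf N(R_k)$;
- *ordinal* (Patel et al.): $\int_0^1\mathsf N(\mathbf 1[R>\tau])\,d\tau$.

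The *leave-one-out advantage* $A^{(i)}$ uses the same formula, after the $i$-th entry of each vector being centered or normalized is replaced by the mean of its other entries. Thus $A^{(i)}$ does not depend on $o_i$, and $A^{(i)}_i=0$.

For a fresh prompt and an i.i.d. group from $\pi_\theta$, the update with KL coefficient $\beta\ge0$ is

$$g(\theta)=\frac1G\sum_iA_is_i-\beta\operatorname*{avg}_{i<j}k_{ij},\qquad k_{ij}=\tfrac12(\ell_i-\ell_j)(s_i-s_j).\tag{1}$$

Subscripts denote evaluation at $o_i$. The first term is the on-policy update in the proof of Adams et al., for which clipping is inactive. The second has mean $-\beta\nabla\mathrm{KL}$. We write $F(\theta)=\mathbb E\,g(\theta)$.

### 3.3 Variance-Reduced GRPO

Given $\theta^0,\theta^1$, let $\pi^\lambda,s^\lambda,\ell^\lambda$ be the linear interpolations between the values of $\pi,s,\ell$ at these two points. Build $k^\lambda_{ij}$ from $s^\lambda$ and $\ell^\lambda$, and put $\omega=(\pi^1-\pi^0)/\pi^\lambda$. Draw $\lambda$ uniformly from $[0,1]$, a fresh prompt, and an i.i.d. group from the mixture $\pi^\lambda$. Define

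$$\begin{aligned}\hat D(\theta^0,\theta^1)={}&\frac1G\sum_iA_i(s^1_i-s^0_i)+\frac1G\sum_{i,j}\omega_i\big(A_j-A^{(i)}_j\big)s^\lambda_j\\&-\beta\operatorname*{avg}_{i<j}\big[\partial_\lambda k^\lambda_{ij}+(\omega_i+\omega_j)k^\lambda_{ij}\big].\end{aligned}\tag{2}$$

This requires only likelihoods and their first derivatives.

**Definition 2 (VR-GRPO).** Let $\Pi$ be the projection onto the ball of radius $\Gamma$ about the origin. Let $v_0$ be the projection of the average of $T$ independent copies of $g(\theta_0)$. Using independent groups, iterate

$$\theta_{t+1}=\theta_t+\eta v_t,\qquad v_{t+1}=\Pi\Big[(1-\alpha)\big(v_t+\hat D(\theta_t,\theta_{t+1})\big)+\alpha\,g(\theta_{t+1})\Big].$$

A run of $T$ steps uses at most $3T$ groups.

### 3.4 Verifier Queries

**Definition 3 (Learner).** A $T$-round learner knows everything except the reward function and has unlimited computation and randomness. In each round it names a prompt and a list of responses, and sees their rewards. It then outputs some $\hat\theta\in\mathbb R^d$.

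Such a learner can simulate rollouts from any policy, reuse old data, and compute likelihood derivatives of any order.

## 4 Main Results

Complete proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 1 (Policy Regularity).** The policy is $C^2$ in $\theta$, with $\|s_\theta\|\le S$ and $\|\nabla^2\log\pi_\theta\|\le H$ everywhere. If $\beta>0$, then also $\mathbb E_x\mathrm{Var}_{\pi_\theta}(\ell_\theta)\le V^2$ for all $\theta$.

We set
$$\kappa=1+\beta(2+4V),\qquad L=\kappa(H+8S^2).$$

**Assumption 2 (Existence of an Objective).** $F=\nabla J$ for a function $J$ with $\sup J-J(\theta_0)\le\Delta$, where $0<\Delta<\infty$.

Adams et al. also assume the existence of an objective. The following sufficient conditions are essentially due to Davis and Recht and to Patel et al.

**Proposition 1.** Assumption 2 holds with $\Delta=4+\beta\,\mathrm{KL}(\theta_0)$ in each of these cases:

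- the centered or ordinal rule, with any composite reward;
- the decoupled rule, with binary components;
- the joint rule, with binary $R$.

### 4.2 Convergence under Composite Rewards

For $z\in\mathbb R^G$, write $|z|=\frac1G\sum_j|z_j|$.

**Lemma 1 (Bounded Total Influence).** For all four rules and every group,
$$|A|\le1,\qquad\sum_{i=1}^G|A-A^{(i)}|\le4 .$$

**Theorem 1 (Convergence of VR-GRPO).** Under Assumption 1, for each of the four rules, $F$ is $L$-Lipschitz and $\mathbb E\|g\|^2\le\kappa^2S^2$.

Suppose Assumption 2 also holds. Let $\sigma^2>0$ be any uniform bound on $\mathbb E\|g-F\|^2$; the choice $\sigma=\kappa S$ is always valid. Let $\alpha$ be the point of $[1/T,1]$ nearest to $(L\Delta/(\sigma^2T))^{2/3}$, and take $\eta=\sqrt\alpha/(2L)$ and $\Gamma=\kappa S$. Then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le5\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}+\frac{4L\Delta+2\sigma^2}{T}.\tag{3}$$

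*Proof Sketch.* **Step 1 (Unbiased Differences).** Differentiating along the mixture gives $\mathbb E\hat D=F(\theta^1)-F(\theta^0)$.

**Step 2 (Influence).** Lemma 1 bounds the $G$ likelihood-ratio terms in (2) together, with no loss in $G$ or $1/\varepsilon_0$.

**Step 3 (Telescoping).** The progress made by each step absorbs the variance of its correction.

**Corollary 1 (Sample Complexity).** The left side of (3) is at most $\epsilon^2$ after $O\big(L\Delta\sigma\epsilon^{-3}+(L\Delta+\sigma^2)\epsilon^{-2}\big)$ groups.

**Remark 1 (Interpretation).** With $\sigma=\kappa S$ and the $\Delta$ of Proposition 1, nothing in (3) depends on $K$, $w$, $G$ or $\varepsilon_0$. The scaling $K^2\epsilon^{-4}$ becomes $\epsilon^{-3}$. If the variance assumption of Adams et al. holds, one may instead take $\sigma^2=(\sigma_{\rm base}^2+K\sigma_{\rm comp}^2)/G$ and keep the benefit of large groups.

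### 4.3 A Lower Bound for All Algorithms

**Theorem 2 (Optimality of the Rate).** There is an absolute constant $c>0$ with the following property. Let $S>0$, $\beta\ge0$, $\varepsilon_0\in[0,1]$, $G\ge2$, $\Delta\in(0,1]$ and $T\ge\Delta^{-2}$. Consider either

- (a) the centered rule, with up to $G$ responses queried per round; or
- (b) any of the four rules, with one response queried per round.

There are a prompt distribution, a reference policy and a softmax policy class in dimension $d=O(\log GT)$ that satisfy Assumption 1 with this $S$, with $H=S^2$ and with $V=O(\log^{3/2}GT)$, such that the following holds. For every $T$-round learner, there is a deterministic binary reward whose objective satisfies $\sup J-\inf J\le\Delta$ and

$$\Pr\left[\|\nabla J(\hat\theta)\|^2\ge\frac{c\,S^2}{\log^7(GT)}\Big(\frac\Delta T\Big)^{2/3}\right]\ge\frac12 .$$

Taking identical components gives the same statement for every $K$.

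*Proof Sketch.* **Step 1 (Hidden Path).** We build a bounded function whose approximate stationary points all lie at the end of a path with $N\asymp(\Delta^2T)^{1/3}$ secret turns.

**Step 2 (Noisy Hints).** The verifier gives a noisy hint about a turn only to a learner that has found the previous turn. Each turn then costs order $(N/\Delta)^2$ rounds.

**Step 3 (A Fixed Policy).** The dimension is only logarithmic. A policy that adds noise to $\theta$, and contains no secret, therefore realizes this landscape with polylogarithmic score.

**Remark 2 (Tightness).** For these parameters, (3) is $O(\kappa^2S^2(\Delta/T)^{2/3})$. For fixed $\beta$, part (a) therefore matches Theorem 1 in $S$, $\Delta$, $T$ and $G$ up to logarithms. Part (b) matches it for the normalized rules at fixed $G$.

**Remark 3 (Policy Gradient).** Take $\beta=0$, $G=2$ and the centered rule in (b). Then $J$ is half the expected reward of a one-step MDP. So finding an $\epsilon$-stationary policy takes $\tilde\Omega(\Delta S^3\epsilon^{-3})$ fully observed episodes as $\epsilon\to0$, for policies with bounded score and bounded log-likelihood Hessian.

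### 4.4 Non-Convergence of Joint Normalization

**Theorem 3 (No Approximate Stationary Point).** Use the joint rule with any $K\ge2$, any positive weights, $G\ge2$, $\varepsilon_0\ge0$ and $\beta\ge0$. There is an instance satisfying Assumption 1, with $d=1$, binary components and three responses per prompt, in which the expected reward does not depend on $\theta$ and

$$\inf_{\theta\in\mathbb R}|F(\theta)|>0 .$$

Hence Assumption 2 fails, and no sequence of iterates drives the mean update to zero.

*Proof Sketch.* The mean update has nonzero circulation around a small circle of response distributions. Spacing the prompts evenly around this circle turns the circulation into a constant drift.

**Remark 4.** The theorem of Adams et al. is conditional, so Theorem 3 does not contradict it. It shows that their unbiasedness hypothesis can fail already for one binary format reward and one binary accuracy reward.

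## 5 Discussion and Broader Impact

**Practical Guidelines.** The centered and ordinal rules guarantee an objective for every composite reward, and the joint rule does not. Under those two rules, the guarantee needs no increase in group size when components are added.

**Limitations.** The rate in Theorem 1 is for a modified update, and we do not analyze several clipped steps on one group. Assumption 1 replaces the smoothness and variance assumptions of Adams et al. and is not implied by them. Its constants may grow with response length.

Our upper and lower bounds differ by logarithms, and for normalized rules also by a factor $G^{2/3}$. The instances in Theorems 2 and 3 use a uniform reference policy rather than $\pi_{\rm ref}=\pi_{\theta_0}$, which matters only when $\beta>0$. Theorem 2 does not exclude faster rates under further assumptions, such as uniformly bounded importance weights. We report no experiments.

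## 6 Conclusion

When the mean group-relative update has an objective, the optimal rate for its squared norm is $T^{-2/3}$ up to logarithms, whatever the number of reward components. Under joint normalization of two or more components, there may be no approximate stationary point at all.

## Appendix A. Complete Proofs

### A.1 Proof of Proposition 1

Since $\mathbb E s=0$, we have $\mathbb Ek_{ij}=\mathbb E[\ell s]=\nabla\mathrm{KL}$. For the same reason, the centered rule has objective $J=(1-1/G)\mathbb ER-\beta\,\mathrm{KL}$.

Now let $R$ be binary, with success probability $p$ at a given prompt, and let $A=\mathsf N(R)$. By exchangeability, the first term of (1) has mean $\mathbb E[A_1s_1]=\Phi'(p)\nabla p$. Here $\Phi$ is the polynomial with $\Phi(0)=0$ and

$$\Phi'(p)=\mathbb E[A_1\mid R(o_1)=1]-\mathbb E[A_1\mid R(o_1)=0].$$

It satisfies

$$\frac1{1+2\varepsilon_0}\le\Phi'(p)\le\frac1{\sqrt{p(1-p)}}.\tag{4}$$

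For the upper bound, use $p(1-p)\Phi'(p)=\mathrm{Cov}(A_1,R(o_1))$ and $\mathbb EA_1^2\le1$. For the lower bound, the denominator of $A_1$ is at most $\frac12+\varepsilon_0$. Its numerator has constant sign under each conditioning, with respective means $(1-\frac1G)(1-p)$ and $-(1-\frac1G)p$.

Integrating (4) gives $0\le\Phi\le4$. In each remaining case, $A$ is an average of normalized binary rewards. So $J+\beta\,\mathrm{KL}$ is the corresponding average of values of $\Phi$, and lies in $[0,4]$. The claim follows from $\mathrm{KL}\ge0$. ∎

### A.2 Proof of Lemma 1

Let $z=r-\bar r$. Let $z^{(i)}$ be the centered vector obtained after replacing $r_i$ by the mean of the other entries. Then $z-z^{(i)}$ has $i$-th entry $z_i$ and all other entries $-z_i/(G-1)$, so it is orthogonal to $z^{(i)}$. With $\varsigma=\mathrm{sd}(z)$ and $\varsigma_i=\mathrm{sd}(z^{(i)})$, this gives

$$|z-z^{(i)}|=\frac{2|z_i|}G,\qquad\varsigma^2-\varsigma_i^2=\frac{z_i^2}{G-1}.$$

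For the centered rule, $|z|\le1$ and the first identity prove the lemma.

Let $A=\mathsf N(r)$. If $\varsigma=0$, all the vectors vanish. Otherwise $|z|\le\varsigma$ gives $|A|\le1$, and likewise $|A^{(i)}|\le1$. Moreover,

$$A-A^{(i)}=\frac{z-z^{(i)}}{\varsigma+\varepsilon_0}-\frac{\varsigma-\varsigma_i}{\varsigma+\varepsilon_0}A^{(i)} .$$

Since $0\le\varsigma-\varsigma_i\le(\varsigma^2-\varsigma_i^2)/\varsigma$,

$$\sum_i|A-A^{(i)}|\le\frac{2|z|}\varsigma+\frac{\sum_iz_i^2}{(G-1)\varsigma^2}\le2+\frac G{G-1}\le4 .$$

The decoupled and ordinal rules are averages of such vectors, so the triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1: Second Moment.** The first term of (1) has norm at most $S$, and $\|k_{ij}\|\le S|\ell_i-\ell_j|$. Hence $\|g\|_{L^2}\le S+\sqrt2\beta VS\le\kappa S$. In particular, $\|F\|\le\kappa S$.

**Step 2: Unbiased Differences.** Let $g^\lambda$ be (1) with $s^\lambda,\ell^\lambda$ in place of $s,\ell$, and let $\mathbb E_\lambda$ denote sampling from $\pi^\lambda$. All sums are finite, so

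$$\frac d{d\lambda}\mathbb E_\lambda g^\lambda=\mathbb E_\lambda\Big[\partial_\lambda g^\lambda+\sum_i\omega_i\,g^\lambda\Big].$$

Given the prompt and the other responses, $\omega_i$ has mean zero. We may therefore remove from its coefficient any term that does not depend on $o_i$. Remove $\frac1G\sum_jA^{(i)}_js^\lambda_j$ and all KL pairs not containing $i$. The bracket becomes (2). Integrating over $\lambda$ gives $\mathbb E\hat D=F(\theta^1)-F(\theta^0)$.

**Step 3: Size of the Correction.** Suppose $\delta=\|\theta^1-\theta^0\|\le1/S$. Assumption 1 gives

$$\|s^1-s^0\|\le H\delta,\quad|\ell^1-\ell^0|\le S\delta,\quad|\omega|\le e^{S\delta}-1\le2S\delta,\quad\pi^\lambda\le e\,\pi^0 .$$

By Lemma 1, the first line of (2) has norm at most $(H+8S^2)\delta$.

Put $Y=|\ell_i^\lambda-\ell^\lambda_j|\le|\ell^0_i-\ell^0_j|+2$. Changing measure for the two responses gives $\|Y\|_{L^2}\le e\sqrt2\,V+2\le4V+2$. The bracket in the second line of (2) has norm at most $\big(2S^2+Y(H+4S^2)\big)\delta$. Its $L^2$ norm is thus at most $(4V+2)(H+8S^2)\delta$. Altogether,

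$$\mathbb E\|\hat D\|^2\le L^2\delta^2 .\tag{5}$$

By Step 2, $\|F(\theta^1)-F(\theta^0)\|\le L\delta$. Subdividing longer segments shows that $F$ is $L$-Lipschitz.

**Step 4: Tracking Error.** Each step has length at most $\eta\Gamma\le1/(16S)$, so (5) applies. Let $e_t=\mathbb E\|v_t-F(\theta_t)\|^2$. Projection cannot increase the distance to $F(\theta_t)$, and the two new sampling errors are conditionally independent and centered. Hence $e_0\le\sigma^2/T$ and

$$e_{t+1}\le(1-\alpha)e_t+L^2\eta^2\,\mathbb E\|v_t\|^2+\alpha^2\sigma^2 .$$

Summing, and using $L^2\eta^2=\alpha/4$,

$$\sum_{t<T}e_t\le\frac{\sigma^2}{\alpha T}+\frac14\sum_{t<T}\mathbb E\|v_t\|^2+\alpha\sigma^2T .$$

**Step 5: Telescoping.** Smoothness and $L\eta\le\frac12$ give

$$J(\theta_{t+1})-J(\theta_t)\ge\frac\eta2\Big(\|F(\theta_t)\|^2+\frac12\|v_t\|^2-\|v_t-F(\theta_t)\|^2\Big).$$

Sum over $t$ and apply Step 4:

$$\frac1T\sum_{t<T}\mathbb E\|F(\theta_t)\|^2\le\frac{4L\Delta}{\sqrt\alpha\,T}+\alpha\sigma^2+\frac{\sigma^2}{\alpha T^2}.$$

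Write $X=(L\Delta\sigma/T)^{2/3}$. By the choice of $\alpha$, the three terms are at most $4X+4L\Delta/T$, $X+\sigma^2/T$ and $\sigma^2/T$. This proves (3). ∎

### A.4 Proof of Theorem 2

All implied constants are absolute. For a large constant $C$, set

$$m=\lceil C\log(GT)\rceil,\quad N=\lceil8(\Delta^2T)^{1/3}\rceil,\quad Z=\frac N\Delta,\quad M=10^7\sqrt m,\quad\rho=\frac1{2000\sqrt m}.$$

Then $8\le N\le Z\le9(T/\Delta)^{1/3}\le9\sqrt T$.

Call a Lipschitz function *steep* at a point if some fixed unit vector has directional derivative at least $\frac12$ almost everywhere on the cube of half-width $\rho$ about that point.

**Step 1: The Hidden Path.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign vectors. Greedy selection therefore gives a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ of at least $e^{m/8}$ unit vectors with pairwise distances at least 1. Draw $u_1,\dots,u_N$ independently and uniformly from $\mathcal C$. Put $c_i=10(u_1+\dots+u_i)$ and $c_0=0$.

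Let $\mathrm{cl}(z)=\min(1,\max(0,z))$ and $b(y;c,r)=\mathrm{cl}(2-\|y-c\|/r)$. For $(t,y)\in\mathbb R\times\mathbb R^m$, define

$$\tau_i=\mathrm{cl}(t-3i+2),\qquad\lambda_i=1+9\,\mathrm{cl}(t-3i),\qquad a_i=\mathrm{cl}(t-3i+1)-\mathrm{cl}(t-3i-2),$$

$$b_0=b(y;0,2),\qquad b_i=b(y;\,c_{i-1}+\lambda_iu_i,\ \lambda_i/5)\quad(1\le i\le N),$$

$$p(t)=\sum_{i=1}^N(\tau_i+\lambda_i-1)u_i,\qquad W=\sum_{i=0}^Na_ib_i,$$

$$Q=25+2\max(t,0)-\|y-p(t)\|^2,\qquad f=WQ .$$

Stage $i$ has three phases, each of unit length. The peak $p$ first moves by $u_i$ inside a wide plateau. The plateau then fades, except for a small ball around the peak. Finally that ball moves to $c_i$ and widens. Throughout, $\|p'\|\le9$.

The weight $a_i$ is positive only for $3i-1<t<3i+3$. On this interval:

- If $t\le3i+1$, then $b_i$ has center $p(t)$ and radius $r\in[\frac15,2]$.
- If $t\ge3i+1$, then $b_i$ has center $c_i$ and radius 2. Here $p=c_i+\tau_{i+1}u_{i+1}$ for $i<N$, and $p=c_N$ for $i=N$.

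Also $\sum_ia_i\le1$, with equality on $[0,3N+2]$. These facts give the first of two properties.

**(W1)** $W=0$ if $\|y-p\|\ge5$. Also $W=1$ if $\|y-p\|\le\frac15$ and $0\le t\le3N+2$. In particular, $Q\ge0$ on the support of $W$, and $0\le f\le31+6N\le10N$.

**(W2)** For almost every $(t,y)$ with $t>0$, and every $q$ with $\|q-p(t)\|\le\frac1{10}$,
$$\langle q-y,\nabla_yW\rangle\ge0,\qquad\partial_tW\le140\,\langle q-y,\nabla_yW\rangle .$$

To prove (W2), take a bump with $a_i>0$, center $c$ and radius $r$. On the region $r<\|y-c\|<2r$,

$$\langle q-y,\nabla_yb_i\rangle\ge1-\frac{\|q-c\|}r\ge0.45,\qquad\partial_tb_i\le\frac{9+18/5}r\le63=140\cdot0.45 .$$

Elsewhere both derivatives vanish almost everywhere. It remains to check that $\sum_ia_i'b_i\le0$ for $t>0$. On $(3i-1,3i)$ with $1\le i\le N$, this sum is $b_i-b_{i-1}$. There $b_i$ is supported within distance $7/5$ of $c_{i-1}$, where $b_{i-1}=1$. At other positive times the sum is $0$ or $-b_N$. This proves (W2).

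For $1\le i\le N$, define the tube
$$\mathcal T_i=\{(t,y):\|y-c_{i-1}-\lambda_i(t)u_i\|<2\lambda_i(t)/5\}.$$
The bump $b_i$ vanishes outside it. Distinct codewords give centers at distance at least $\lambda_i(t)$, so:

**(U)** Given $u_1,\dots,u_{i-1}$, any fixed point lies in $\mathcal T_i$ for at most one value of $u_i$.

**Step 2: Steepness outside the Last Tube.** For $\xi=(\xi_0,y)\in\mathbb R^{1+m}$, put $t=\xi_0/M$ and
$$h_0(\xi)=-\|\xi\|_1+Mf(t,y).$$
Then $\partial_{\xi_0}h_0=-\operatorname{sgn}t+\partial_tf$ and $\nabla_yh_0=-\operatorname{sgn}y+M\nabla_yf$. We claim that $h_0$ is steep at $(Mt_0,y_0)$ whenever $(t_0,y_0)\notin\mathcal T_N$.

Suppose first that $t_0\le\frac12$. On the cube, $p=0$ and $f=a_0b_0Q$, which is nondecreasing in $t$ and nonincreasing in $\|y\|$. If $|y_{0,j}|>\rho$ for some $j$, moving that coordinate toward zero gives derivative at least 1. Otherwise $b_0=1$ on the cube, and $\partial_{\xi_0}h_0\ge1$ for both signs of $t$.

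Now suppose $t_0>\frac12$, and put $e=p(t_0)-y_0$. On the cube, $t>0$ and $\|p(t)-y-e\|\le\frac1{200}$. There are three cases.

*Case $\|e\|>6$.* Here $f=0$ on the cube, so $\partial_{\xi_0}h_0=-1$.

*Case $\|e\|\le\frac1{50}$.* Since the point is outside $\mathcal T_N$, we have $t_0<3N+1$. So $W=1$ on the cube, and
$$\partial_{\xi_0}h_0=1-2\langle p-y,p'\rangle\ge1-\tfrac{18}{40}>\tfrac12 .$$

*Case $\frac1{50}<\|e\|\le6$.* Here $\langle e,p-y\rangle\ge\|e\|(\|e\|-\frac1{200})\ge3\cdot10^{-4}$. Apply (W2) with $q=y+e$, and write $X=\langle e,\nabla_yW\rangle\ge0$. Together with (W1), this gives

$$\langle e,\nabla_yf\rangle\ge QX+6\cdot10^{-4}\,W,\qquad\partial_tf\le140\,QX+92\,W\le2\cdot10^5\langle e,\nabla_yf\rangle .$$

The vector $\nu=(-1,\ 2\cdot10^5e/M)$ has norm at most $1.12$, and
$$\langle\nu,\nabla h_0\rangle\ge1-2\cdot10^5\cdot6\sqrt m/M=0.88 .$$
This proves the claim.

**Step 3: A Bounded Landscape.** Let $d=2(m+1)$ and $\Lambda=160MN$, and define
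$$\mathrm{tent}(z)=\sum_{j=1}^d\operatorname{dist}(z_j,2\Lambda\mathbb Z).$$
For $z^*\in\Lambda\mathbb Z^d$, this function equals a constant plus $\sum_j\pm|z_j-z_j^*|$ on the cell $\|z-z^*\|_\infty\le\Lambda/2$.

At least $m+1$ of the signs agree. Choose $m+1$ such coordinates by a fixed rule depending only on $z^*$ modulo $2\Lambda$, and call their sign $-\varsigma$. Split $z-z^*=(\xi,\zeta)$, with $\xi$ the chosen coordinates. As in Step 2, $\xi$ determines local coordinates $(t,y)$. We write $z\in\mathcal T_i$ when $(t,y)\in\mathcal T_i$, breaking ties between cells by a fixed rule. On the cell, define

$$h(z)=\mathrm{tent}(z)+\varsigma\,b(\zeta;0,\Lambda/8)\,Mf(t,y).\tag{6}$$

The added term has size at most $\Lambda/16$ and is supported in $\|z-z^*\|_\infty\le\Lambda/4$. So $h$ is $2\Lambda$-periodic and $O(\Lambda)$-Lipschitz, with $|h|\le2d\Lambda$.

The function $h$ is steep at every $z\notin\mathcal T_N$:

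- If $|z_j-z_j^*|\ge\Lambda/3$ for some $j$, then $h=\mathrm{tent}$ on the cube, and $\partial_jh$ is constantly $1$ or constantly $-1$.
- Otherwise the cube lies in the cell. If $|\zeta_j|>\rho$ for some $j$, the tent has constant slope $\pm1$ in that coordinate. The added term has slope at most $(8/\Lambda)(\Lambda/16)=\frac12$ there.
- In the remaining case, $\nabla_\xi h=\varsigma\nabla h_0$ on the cube, and Step 2 applies.

**Step 4: The Verifier.** Let prompts be uniform on a large finite set $\mathcal X$. Responses will be points of $\mathbb R^d$. For each $x$ and $i$, draw a *hint* $\hat u_i(x)\in\{\pm Z/\sqrt m\}^m$. Each of its coordinates independently has the sign of the corresponding coordinate of $u_i$ with probability $\frac12(1+1/Z)$. The hint thus has mean $u_i$. Put

$$f_x=f+2\sum_{i=0}^{N-1}\tau_{i+1}a_ib_i\,\langle y-c_i,\ \hat u_{i+1}(x)-u_{i+1}\rangle .$$

Where $a_i>0$, the only dependence of $Q$ on $u_{i+1},\dots,u_N$ is through the term $2\tau_{i+1}\langle y-c_i,u_{i+1}\rangle$, because $\|u_{i+1}\|=1$. Collecting the terms that contain $a_ib_i$, we can write $f_x=\sum_{i=0}^Nf_{x,i}$ with the following property.

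**(L)** The function $f_{x,i}$ is determined by $u_1,\dots,u_i$ and, if $i<N$, by $\hat u_{i+1}(x)$. For $i\ge1$ it vanishes outside $\mathcal T_i$.

Also $|f_x-f|\le8(Z+1)\le9Z$. Define $h_x$ by (6) with $f_x$ in place of $f$, and let $B=10^4dMZ$. Then $|h_x|/B<\frac12$ and $|h|/B\le0.032\Delta$. With independent uniform $U_x\in[0,1]$, set

$$R(x,o)=\mathbf 1\big[U_x\le\tfrac12+h_x(o)/B\big].$$

All these variables are drawn once, so each realization is a deterministic binary verifier. Given $u=(u_1,\dots,u_N)$, the functions $R(x,\cdot)$ are i.i.d. with mean $\frac12+h/B$.

**Step 5: The Last Tube Is Hard to Find.** We show that $\Pr[\hat\theta\in\mathcal T_N]\le0.1$ for any learner with $T$ rounds of at most $G$ responses. Treat $\hat\theta$ as a query in round $T+1$.

Consider a game with a state $k$, initially 0, in which $u_1,\dots,u_k$ and all $U_x$ are public. If a round contains a point of $\mathcal T_{k+1}$, the state increases by one. Let $k'$ be the state after the round and $x$ its prompt. The hints $\hat u_j(x)$ with $j\le\min(k'+1,N)$ are revealed, and the rewards are computed from $\sum_{i\le k'}f_{x,i}$.

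Say that a round begun in state $k$ *skips* if it contains a point of $\mathcal T_i$ for some $i\ge k+2$. By (L), the game agrees with the real interaction until the first skip.

*Skips are rare.* In state $k$, each $u_i$ with $i\ge k+2$ is uniform given the history and $u_1,\dots,u_{i-1}$. By (U), the probability of any skip is at most $(T+1)GNe^{-m/8}$.

*Each state lasts long.* Let $n=\lfloor Z^2/16\rfloor$ and fix $k<N$. Condition on the learner's randomness, all $U_x$, the vectors $u_1,\dots,u_k$, and all hints of index at most $k$. These determine the game up to its entry into state $k$, and $u_{k+1}$ remains uniform.

Generate the hints of index $k+1$ as they are needed, giving each new prompt the next term of a sequence that is i.i.d. given $u_{k+1}$. Consider the queries of the first $n$ rounds begun in state $k$, computed as if the state never increased. They are a function of the first $n$ terms of that sequence, counting the hint revealed on entry. By (U), they determine a list of at most $nG$ codewords. The state increases during these rounds only if the list contains $u_{k+1}$.

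If the hints had uniform signs independent of $u_{k+1}$, the list would contain $u_{k+1}$ with probability at most $nGe^{-m/8}$. The likelihood ratio of the true law to this one has second moment $(1+Z^{-2})^{mn}\le e^{m/16}$. By Cauchy–Schwarz, the true probability is at most $\sqrt{nG}\,e^{-m/32}$.

*Conclusion.* Since $N\le9T$ and $n\le6T$, a large enough $C$ gives
$$(T+1)GNe^{-m/8}+N\sqrt{nG}\,e^{-m/32}\le0.1 .$$
Outside these events, reaching state $N$ takes more than $Nn\ge N^3/(32\Delta^2)\ge16T$ rounds. But $\hat\theta\in\mathcal T_N$ requires either a skip or reaching state $N$ by round $T+1$. This proves the bound.

**Step 6: The Policy.** Fix a smooth $\phi_0:\mathbb R\to[0,1]$ that is 0 on $[-\frac12,\frac12]$ and 1 outside $[-1,1]$. Let $\phi$ be $2\Lambda$-periodic and equal to $C_1m\,\phi_0(z/\rho)$ on $[-\Lambda,\Lambda]$. Let $\chi\in[-\Lambda,\Lambda]^d$ have independent coordinates with density proportional to $e^{-\phi}$. Then
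$$\Pr[\|\chi\|_\infty>\rho]\le2d\Lambda e^{-C_1m}/\rho .$$
The quantities $d$, $\Lambda$, $1/\rho$ and the Lipschitz constant of $h$ are all $e^{O(m)}$. So for a large constant $C_1$, Step 3 gives

$$\|\nabla\,\mathbb Eh(\theta+\chi)\|=\|\mathbb E\nabla h(\theta+\chi)\|\ge\tfrac14\qquad\text{for all }\theta\notin\mathcal T_N.\tag{7}$$

Let the responses be the grid $\{2\Lambda j/P:0\le j<P\}^d$, let $\pi_{\rm ref}$ be uniform, and set
$$\pi_\theta(o\mid x)\propto\exp\Big(-\sum_j\phi(o_j-\theta_j)\Big).$$
This policy does not depend on $u$.

Its score has coordinates $\phi'(o_j-\theta_j)-\mathbb E\phi'=O(m^{3/2})$. The Hessian of its logarithm is diagonal with entries $O(m^3)$. Also $\mathrm{Var}(\ell_\theta)\le d(C_1m)^2$. So for every $P$, Assumption 1 holds with a score bound $S_0=O(m^2)$, with $H=S_0^2$ and with $V=O(m^{3/2})$.

**Step 7: Assembling the Instance.** As $P\to\infty$, $\mathbb E_{\pi_\theta}h$ tends to $\mathbb Eh(\theta+\chi)$. Likewise $\mathrm{KL}(\theta)$ tends to a constant, by translation invariance on the torus. Both limits hold uniformly in $\theta$, together with first derivatives, because the expressions are built from Riemann sums of equicontinuous functions. There are only finitely many $u$, so the limits are uniform in $u$ too.

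For fixed $P$ there are finitely many responses. So as $|\mathcal X|\to\infty$, the prompt average of $R$ tends in probability to $\frac12+h/B$, uniformly over responses.

Choose $P$ large and then $|\mathcal X|$ large, both independently of the learner. We can ensure that $\beta\,\mathrm{KL}$ has oscillation at most $\Delta/2$ and gradient norm at most $1/(30B)$. By (7), we can also ensure that with probability at least $0.9$ the expected reward $\mu(\theta)$ satisfies

$$|\mu-\tfrac12|\le\frac\Delta{20}\ \text{ everywhere},\qquad\|\nabla\mu\|\ge\frac1{5B}\ \text{ outside }\mathcal T_N.\tag{8}$$

In case (a), $J=(1-1/G)\mu-\beta\,\mathrm{KL}$.

In case (b), use a single prompt and make $x$ an extra token of the response, uniform under both $\pi_\theta$ and $\pi_{\rm ref}$. This leaves $\mu$, $\mathrm{KL}$ and the scores unchanged. Step 5 still applies, because each round involves one value of $x$. By Appendix A.1, the objective is $(1-1/G)\mu-\beta\,\mathrm{KL}$ or $\Phi(\mu)-\beta\,\mathrm{KL}$.

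In every case $J=\Psi(\mu)-\beta\,\mathrm{KL}$, where $\frac13\le\Psi'\le3$ on $[0.45,0.55]$ by (4). So (8) implies $\sup J-\inf J\le\Delta$, and $\|\nabla J\|\ge1/(30B)$ outside $\mathcal T_N$.

With probability at least $0.8$, (8) holds and $\hat\theta\notin\mathcal T_N$. Hence some fixed verifier satisfies (8) and has $\Pr[\hat\theta\notin\mathcal T_N]\ge\frac12$.

Finally, replace $\pi_\theta$ by $\pi_{S\theta/S_0}$. The regularity constants become $S$ and $S^2$, and the gradient bound becomes

$$\frac S{30BS_0}=\Omega\Big(\frac S{m^{7/2}Z}\Big)=\Omega\Big(\frac{S\,(\Delta/T)^{1/3}}{\log^{7/2}(GT)}\Big).$$

Squaring proves the theorem. ∎

### A.5 Proof of Theorem 3

**Step 1: Nonzero Curl.** Take three responses that pass no component, only the first component, and all components. Their rewards are $r_1=0<r_2=w_1<r_3=1$. Let their probabilities be $p_1$, $p_2=1-p_1-p_3$ and $p_3$. Put $m_v=\mathbb E[A_1\mid o_1=v]$, a polynomial in $(p_1,p_3)$ of degree at most $G-1$.

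Along a curve $p(\theta)$, the first term of (1) has mean
$$\varphi(\theta)=(m_1-m_2)\,p_1'+(m_3-m_2)\,p_3' .$$

Let $a_{vv'}$ be the first advantage of the group $(v,v',2,\dots,2)$, and let $\varsigma_{vv'}$ be the standard deviation of its rewards. Then
$$a_{vv'}-a_{v'v}=\frac{r_v-r_{v'}}{\varsigma_{vv'}+\varepsilon_0}.$$
At $p_1=p_3=0$, we have $\partial m_v/\partial p_{v'}=(G-1)(a_{vv'}-a_{v2})$ for $v'\in\{1,3\}$. At that point, therefore,

$$\frac{\partial(m_3-m_2)}{\partial p_1}-\frac{\partial(m_1-m_2)}{\partial p_3}=(G-1)\Big[\frac{r_3-r_1}{\varsigma_{13}+\varepsilon_0}-\frac{r_3-r_2}{\varsigma_{23}+\varepsilon_0}-\frac{r_2-r_1}{\varsigma_{12}+\varepsilon_0}\Big].$$

The quantity $G^2\,\mathrm{sd}^2$ is the sum of squared pairwise differences, so
$$G^2\varsigma_{13}^2=(r_3-r_1)^2+(G-2)\big[(r_2-r_1)^2+(r_3-r_2)^2\big].$$
This exceeds both $G^2\varsigma_{12}^2=(G-1)(r_2-r_1)^2$ and $G^2\varsigma_{23}^2=(G-1)(r_3-r_2)^2$. Hence the curl is negative at that point. By continuity, it is negative on some closed disc inside the open simplex.

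**Step 2: Constant Drift.** Let $p(\theta)$ traverse the boundary of that disc, with $\theta$ as the angle. Then $\varphi$ is a trigonometric polynomial of degree at most $G$. By Green's theorem, its mean $\gamma$ is nonzero.

Take $n>G$ equally likely prompts, and give the $j$-th the policy $p(\theta+2\pi j/n)$. Averaging over prompts removes every nonconstant Fourier mode of degree at most $G$. So the expected reward is constant, and the first term of (1) has mean exactly $\gamma$ for every $\theta$.

**Step 3: The KL Term.** Let $\pi_{\rm ref}$ be uniform. Then $\mathrm{KL}'(\theta)$ is the average of $n$ equally spaced values of the derivative of a smooth periodic function. It tends to zero uniformly as $n\to\infty$. For large $n$, we conclude that $|F|\ge|\gamma|/2$ everywhere.

Assumption 1 holds because the policy is smooth, periodic and strictly positive. Every antiderivative of $F$ is unbounded above, so Assumption 2 fails. ∎
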